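# How many regressors does each quasi-experimental coefficient need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the probability of a binary treatment is linear in $d$ covariates, controlling for them gives one regression coefficient a causal interpretation. Chen (2024) shows that this generally fails for coefficients on treatment interactions. We ask whether a richer specification can repair the failure, exactly or approximately. For $d$ independent, evenly split binary covariates, we prove a lower bound for every regression chosen without knowledge of the design. If its leverage is $O(d^\gamma)$ and $k$ linearly independent contrasts are quasi-experimental under all linear designs, it needs at least $(1-o(1))kd/\gamma$ regressors. The constant is attained for every integer $\gamma\ge1$. With such leverage and $o(kd)$ regressors, the average standardized contrast is asymptotically at least as vulnerable to confounding as a raw difference in means. For fully interacted regressions on these covariates, we compute the limit of the smallest worst-case bias under an exponential budget on leverage, and under a budget on terms that lies between consecutive powers of $d$.

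## 1. Introduction

Empirical work seldom stops at one coefficient. After regressing an outcome on a treatment and some controls, researchers interact the treatment with covariates to learn who gains from it.

The first regression comes with a guarantee. If the propensity score is linear in the controls, the treatment coefficient is a weighted average of causal effects, whatever the potential outcomes are (Angrist, 1998; Blandhol et al., 2022). The researcher need not know which linear propensity score is the true one. Chen (2024) calls a coefficient *minimally quasi-experimental* (MQE) if it is a contrast of potential outcomes for all values of those outcomes.

The second regression has no such guarantee. In
$$Y_i=W_ix_{1i}'\tau+x_{2i}'\beta+\epsilon_i, \tag{1.1}$$
Chen (2024, Section 3.2) shows that $\tau$ is MQE only if the propensity score times $x_{1i}$ is linear in $x_{2i}$. Zhao, Ding and Li (2025) study this condition for two-stage least squares. They show that when $x_1=x_2$ has $k$ entries, it limits the propensity score to $k$ values.

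These results concern exact validity of a given specification. Chen also finds that exact failures are often harmless, and flexible interacted regressions have good properties for the average treatment effect (Han and Ding, 2026). Could a well-chosen basis make all the heterogeneity coefficients approximately valid? Could one set of controls serve many coefficients at once?

We answer these questions for a binary treatment whose probability depends on one of $d$ binary covariates. The researcher does not know which one. The regressors may be arbitrary functions of the unit and its treatment, but neither they nor the reported contrasts may depend on the design. In our first three results, the covariates are independent and evenly split.

First, controls can be shared very little. Suppose a regression has $K$ regressors and leverage $\ell$, and it reports $k$ linearly independent contrasts that are MQE under all these designs. Theorem 1 shows that
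$$\frac Kk\ \ge\ 1+D\log\frac De,\qquad D=\frac d{\log\ell}.$$
If we ask only that the worst-case bias be a fixed fraction smaller than that of a difference in means, $D$ shrinks by a constant factor. Polynomial specifications of the form (1.1) attain the displayed bound asymptotically, constant included.

Second, we study fully interacted regressions, where $x_1=x_2$. Under a leverage budget exponential in $d$, we find the limit of the smallest worst-case bias (Theorem 2). Stratification attains it, so no other basis does asymptotically better.

Third, leverage cannot be replaced by the number of regressors. We construct fully interacted regressions with polynomially many terms and arbitrarily small worst-case bias. When the number of terms lies between consecutive powers of $d$, we determine the optimal limiting bias exactly (Theorem 3).

Finally, for arbitrary covariates and designs, we show that a fully interacted regression with $k$ terms is nearly MQE only if the propensity score is nearly constant on $k$ strata, in a leverage-weighted sense (Theorem 4).

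Our tools come from outside econometrics. Theorem 2 adapts Nayak's (1999) entropy bound for quantum random access codes and the covering construction of Ambainis et al. (2002). Ben-Aroya, Regev and de Wolf (2008) give related matrix inequalities. Theorem 1 needs a version of the entropy argument with unequal weights, which produces the factor $\log D$ and the sharp constant. It can be read as an analogue for subspaces of Harper's (1966) isoperimetric inequality.

Section 2 gives the framework and the main bound, Section 3 treats full interaction, and Section 4 allows arbitrary covariates. Proofs are in the appendix.

## 2. Level dependence and the number of regressors

There are $n$ units with fixed potential outcomes $y_i(0),y_i(1)$. A design $\pi\in(0,1)^n$ lists their treatment probabilities. A regression consists of regressors $z_i(w)\in\mathbb R^K$, with $K\ge2$, and a $k\times K$ matrix $\Lambda$ of rank $k$ that selects contrasts of the coefficients. Neither depends on $\pi$. Let
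$$G(\pi)=\frac1n\sum_i\big\{\pi_iz_i(1)z_i(1)'+(1-\pi_i)z_i(0)z_i(0)'\big\}.$$
Write $G_0$ for its value under the fair coin $\pi\equiv1/2$, and assume $G_0$ is invertible.

Chen's *potential weights* are $\rho_i(w)=\Lambda G(\pi)^{-1}z_i(w)$, and the estimand is
$$\tau=\frac1n\sum_i\big\{\pi_i\rho_i(1)y_i(1)+(1-\pi_i)\rho_i(0)y_i(0)\big\}.$$
Adding $c_i$ to both potential outcomes of each unit changes no causal effect. It changes $\tau$ by $\frac1n\sum_i\bar\rho_ic_i$, where $\bar\rho_i=\pi_i\rho_i(1)+(1-\pi_i)\rho_i(0)$. Define
$$S(\pi)=\frac1n\sum_i\bar\rho_i\bar\rho_i'.$$
Then $\tau$ is MQE exactly when $S(\pi)=0$. In general, $\sqrt{v'S(\pi)v}$ is the largest change in $v'\tau$ over shifts with mean square one. We call this the *worst-case bias* of $v'\tau$. The same $\bar\rho_i$ governs approximate validity in Chen's Theorem 2.

We standardize the contrasts by recombining the rows of $\Lambda$ so that $\Lambda G_0^{-1}\Lambda'=4I_k$. Under a fair coin and homoskedastic noise, they are then uncorrelated and as precise as a difference in means.

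The *leverage* of the regression is
$$\ell=\max_{i,w}\ z_i(w)'G_0^{-1}z_i(w)\ \ge K.$$
Thus $\ell/n$ is the population analogue of the largest hat value. For a comparison of means within strata, $\ell$ is two divided by the share of the smallest stratum.

Each unit has covariates $u_i\in\{-1,1\}^d$. We call the population *balanced* if all $2^d$ patterns are equally frequent. Fix $a\in(0,1/2]$, and let $\Pi$ be the list of $2d$ designs
$$\pi_i=\tfrac12(1\pm a\,u_{ij}),\qquad j=1,\dots,d.$$
Each is at once a linear, a logit and a probit design. The *average* and *maximal level dependence* are defined by
$$L^2=\frac1{2d}\sum_{\pi\in\Pi}\frac{\operatorname{tr}S(\pi)}{4a^2k},\qquad L_{\max}^2=\max_{\pi\in\Pi}\frac{\|S(\pi)\|_{\rm op}}{4a^2}.$$
In a balanced population the difference in means has $L=L_{\max}=1$. A regression that is MQE under all linear designs has $L=L_{\max}=0$.

### 2.1 Core intuition

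In a balanced population, regress $Y$ on $1,u,W,Wu$. Let $\pi_i=(1+au_{i1})/2$ and $y_i(0)=y_i(1)=u_{i1}u_{i2}$. Nobody has a treatment effect, yet the coefficient on $Wu_2$ is $2a$. Adding products of two covariates as controls removes this bias (compare Blackwell and Olson, 2022). If those products are also interacted with $W$, the bias returns through products of three.

To describe this generally, let $\mathcal X_1$ and $\mathcal X_2$ be the spans of $x_1$ and $x_2$ in (1.1). We view them as spaces of functions of $i$, with inner product $\frac1n\sum_if_ig_i$ and orthogonal projections $P_1,P_2$. We call (1.1) *interacted* if $1\in\mathcal X_1\subseteq\mathcal X_2$ and all $k$ entries of $\tau$ are reported. It is *fully interacted* if also $\mathcal X_1=\mathcal X_2$. Below, a function also denotes the operator that multiplies by it.

**Lemma 1.** *In an interacted regression, let $B=(I-P_2)\pi P_1$ and $\Gamma=P_1\pi(1-\pi)P_1+B'B$, both restricted to $\mathcal X_1$. Then*
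$$S(\pi)=\Gamma^{-1}B'B\,\Gamma^{-1},\qquad \min_i\pi_i(1-\pi_i)\,I\preceq\Gamma\preceq\tfrac14I.$$
*For $\pi=(1\pm au_j)/2$, the eigenvalues of $S(\pi)$ are $4a^2\psi(\sigma)^2$. Here $\sigma$ runs over the singular values of $B_j=(I-P_2)u_jP_1$ on $\mathcal X_1$, and*
$$\psi(\sigma)=\frac{\sigma}{1-a^2+a^2\sigma^2}.$$

On $[0,1]$, $\psi$ increases from $0$ to $1$ and satisfies $\psi(\sigma)\ge\sigma$. Small bias therefore requires the controls nearly to contain all $d$ spaces $u_j\mathcal X_1$. The question is how much these spaces can overlap.

### 2.2 A lower bound for arbitrary regressions

A similar requirement holds for every regression. Give the pairs $(i,w)$ the uniform distribution, and let $P$ project onto the span of the regressors. Let $\lambda_1,\dots,\lambda_k$ be the entries of $\frac12\Lambda G_0^{-1}z_i(w)$, which are orthonormal. Put $A_j(i,w)=u_{ij}(2w-1)$. A design in $\Pi$ multiplies the probability of $(i,w)$ by $1\pm aA_j$. The quantity
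$$R=\frac1{kd}\sum_{j=1}^d\sum_{b=1}^k\|P(A_j\lambda_b)\|^2\in[0,1]$$
measures how much of this tilt the regression can absorb.

**Lemma 2.** *In any population, if $L\le1$ then $R\ge r$, where*
$$r=\begin{cases}(1-L)(1-a^2L)&\text{for an arbitrary regression,}\\ 1-L^2&\text{for an interacted regression.}\end{cases}$$

Our main result combines this with an upper bound on $R$.

**Theorem 1.** *Suppose the population is balanced.*

1. *Every regression with $L\le1$ satisfies*
$$\frac Kk\ \ge\ 1+D\log\frac De,\qquad D=\frac{rd}{\log\ell}. \tag{2.1}$$
2. *For integers $0\le m<d'\le d$, let $x_1$ list the products of at most $m$ of the first $d'$ covariates, and let $x_2$ list the products of at most $m+1$ of them. Then (1.1) is MQE under every design linear in those covariates, and $L^2=1-d'/d$. With $r=1-L^2$, the ratio of the two sides of (2.1) tends to one whenever $d'/(m+1)\to\infty$.*

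For interacted regressions, (2.1) is thus asymptotically sharp at every level of bias $L<1$. For arbitrary regressions it is sharp at $L=0$, and within a factor $8/3$ for $0<L<1$.

**Corollary 1.** *Let $d\to\infty$ in balanced populations, with $\ell=O(d^\gamma)$ for a fixed $\gamma>0$. If $L\to0$, then $K\ge(1-o(1))kd/\gamma$. For integer $\gamma$, an exactly MQE regression attains this. If $K=o(kd)$, then $\liminf L\ge1$.*

The bound measures the cost of leaving the design implicit. If $\pi$ is known, the $k$ regressors $(W_i-\pi_i)x_{1i}$ are already MQE, as in Robinson (1988) and Borusyak and Hull (2023). If $\pi$ is linear but unknown, a first-step regression with $d+1$ parameters recovers it in the population. That route uses about $k+d$ parameters, whereas a single regression uses at least about $kd/\gamma$.

A balanced population has at least $2^d$ units and is best viewed as a superpopulation. A cruder bound covers smaller populations, even when the regressors are chosen after inspecting every unit's covariates.

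**Proposition 1.** *Suppose $|u_i'u_{i'}|\le\delta d$ for all $i\ne i'$. Then every regression with $L\le1$ satisfies*
$$r\le\ell/n+\delta\sqrt{K/k}.$$

If the $u_{ij}$ are drawn as independent fair signs, Hoeffding's inequality and a union bound allow $\delta^2=6\log n/d$ with probability at least $1-1/n$. In that case $K/k\ge(r-\ell/n)_+^2\,d/(6\log n)$.

**Remark 1 (Other covariates).** Suppose the covariates are instead independent, lie in $[-1,1]$, and have mean zero and variance $s^2$. The difference in means then has $L=s$. For interacted regressions, (2.1) holds with $r=s^2-L^2-\sqrt{\log\ell/(2d)}$ whenever this is positive.

## 3. Fully interacted regressions

Throughout this section the population is balanced and $\mathcal X_1=\mathcal X_2$ has dimension $k$, which we call the number of terms. A *stratified* regression is one in which $x_1$ lists the indicators of a partition.

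### 3.1 Stratification is optimal for a given leverage

Let $J(\xi)=\frac{1+\xi}2\log(1+\xi)+\frac{1-\xi}2\log(1-\xi)$.

**Theorem 2.** *Fix $\xi\in(0,1)$. Every fully interacted regression with $\log\ell\le dJ(\xi)$ has*
$$L_{\max}\ge\psi\big(\sqrt{1-\xi^2}\big).$$
*As $d\to\infty$, there are stratified regressions that meet this leverage constraint and whose $L_{\max}$ converges to the bound.*

For example, take treatment probabilities $1/4$ and $3/4$, so $a=1/2$. Halving the worst-case bias of the difference in means corresponds to $\xi\approx0.919$. For every $d$ and every basis, it therefore requires $\ell\ge2^{3d/4}$.

### 3.2 Few terms suffice if leverage is unrestricted

**Theorem 3.** *Fix an integer $m\ge0$, and let $2(2d)^m\le k_d=o(d^{m+1})$. Over fully interacted regressions with at most $k_d$ terms,*
$$\inf L_{\max}\ \longrightarrow\ \psi\Big(\sin\frac{90^\circ}{m+1}\Big)\qquad\text{as }d\to\infty.$$

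For $a=1/2$ and $m=0,1,2,3$, the limits are about $1$, $0.81$, $0.62$ and $0.49$. So order $d^3$ terms can halve the bias.

The optimal basis starts from products of covariates. As their degree rises, it turns them in equal steps toward functions supported on a few covariate patterns. By Theorem 2, these regressions have exponential leverage when $m\ge1$, and we do not recommend them. They show that no exponential lower bound can come from counting terms alone.

## 4. Extension: Arbitrary covariates and designs

A connection with stratification remains when we drop all assumptions on the covariates.

**Theorem 4.** *Take a fully interacted regression with $k$ terms in any finite population, and let $H$ be the $n\times n$ hat matrix of $x_1$. There is a random map $\kappa$ from units to units that takes at most $k$ values and whose law depends only on $H$, such that for every design $\pi$,*
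$$2v^2\operatorname{tr}S(\pi)\ \le\ \mathbb E\sum_iH_{ii}\big(\pi_i-\pi_{\kappa(i)}\big)^2\ \le\ \tfrac18\operatorname{tr}S(\pi),$$
*where $v=\min_i\pi_i(1-\pi_i)$.*

The map $\kappa$ sorts units into at most $k$ strata and gives each stratum a reference unit. Up to overlap constants, the regression's total squared bias equals the leverage-weighted error of this stratification in approximating $\pi$. One random stratification serves all designs. When $S(\pi)=0$, the design is constant on the strata. This recovers the $k$-value restriction of Zhao, Ding and Li (2025, Theorem 2) in finite populations.

## 5. Conclusion

Chen's negative result on interactions survives both approximation and a free choice of regressors. With independent, evenly split binary covariates and polynomial leverage, a regression needs order $d$ regressors per reported contrast to improve appreciably on a difference in means in the worst case. The cost can be paid by adding products of moderators and covariates as controls, without interacting them with treatment. It can be avoided by estimating the design first. Our bounds concern worst-case outcomes, and they leave open how much restrictions on outcomes can help.

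## Appendix A. Proofs of key results

### A.1 Level dependence

**Proof of Lemma 1.** Let $x_1$ be an orthonormal basis $h_1,\dots,h_k$ of $\mathcal X_1$. The population residual of $wh_b$ on $\mathcal X_2$ is
$$wh_b-P_2(\pi h_b)=(w-\pi)h_b+Bh_b.$$
These residuals have Gram matrix $\Gamma$. By the Frisch–Waugh–Lovell theorem, the potential weights are $\Gamma^{-1}$ times the vector of residuals. At $\pi\equiv1/2$ we have $B=0$ and $\Gamma=I/4$, so this basis meets our standardization.

Averaging over $w$ leaves $\bar\rho=\Gamma^{-1}(Bh_b)_{b\le k}$, which gives $S(\pi)$. The lower bound on $\Gamma$ is immediate. For the upper bound, put $C=P_1\pi P_1$. Since $P_2\succeq P_1$,
$$\Gamma=C-P_1\pi P_2\pi P_1\preceq C-C^2\preceq I/4.$$
Finally, if $\pi=(1\pm au_j)/2$, then $B=\pm aB_j/2$ and $4\Gamma=(1-a^2)I+a^2B_j'B_j$. ∎

**Proof of Lemma 2.** Write $\tilde w=2w-1$. In an interacted regression, the regressors span the orthogonal sum $\mathcal X_2\oplus\tilde w\mathcal X_1$, and $\lambda_b=\tilde wh_b$. Thus $P(A_j\lambda_b)=P_2(u_jh_b)$. It follows that $1-R$ is the average squared singular value of the $B_j$. Lemma 1 and $\psi(\sigma)\ge\sigma$ give $L^2\ge1-R$.

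Now take an arbitrary regression. Fix a design in $\Pi$ and a contrast $b$. Let $A=\pm A_j$ be the corresponding sign, and let $X=PAP$ on the span of the regressors. In an orthonormal basis of that span, $G(\pi)=I+aX$. The potential weight of contrast $b$ is therefore $2f$, where $f=(I+aX)^{-1}\lambda_b$.

Put $\omega=(1+aA)f$ and write $\omega=\omega_0+\tilde w\omega_1$, where $\omega_0,\omega_1$ depend only on $i$. Entry $b$ of $\bar\rho$ is $2\omega_0$. Using $A^2=1$,
$$\|\omega\|^2=\big\langle f,\{(1+a^2)I+2aX\}f\big\rangle,\qquad \langle\omega,A\omega\rangle=\big\langle f,\{(1+a^2)X+2aI\}f\big\rangle.$$

Draw the design and $b$ uniformly. Then draw an eigenvalue $\xi\in[-1,1]$ of $X$, with probability equal to the squared projection of $\lambda_b$ on its eigenspace. We have $\mathbb E\xi^2=R$. The law of $\xi$ is symmetric, because $\Pi$ contains both signs.

For $t=1,2$ let $Q_t=\mathbb E[(1-\xi^2)(1+a\xi)^{-t}]$. Symmetry and convexity give $Q_t\ge1-R$. The identities
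$$\frac{1+a^2+2a\xi}{(1+a\xi)^2}=1+\frac{a^2(1-\xi^2)}{(1+a\xi)^2},\qquad \frac{(1+a^2)\xi+2a}{(1+a\xi)^2}=\xi+\frac{a(1-\xi^2)(2+a\xi)}{(1+a\xi)^2}$$
show that $\mathbb E\|\omega\|^2=1+a^2Q_2$ and $\mathbb E\langle\omega,A\omega\rangle=a(Q_1+Q_2)$.

On the other hand, $\langle\omega,A\omega\rangle=\pm2\langle\omega_0,u_j\omega_1\rangle$ and $\mathbb E\|\omega_0\|^2=a^2L^2$. Since $\|\omega\|^2=\|\omega_0\|^2+\|\omega_1\|^2$, the Cauchy–Schwarz inequality gives
$$Q_1+Q_2\le2L\sqrt{1+a^2(Q_2-L^2)}\le2L+a^2L(Q_2-L^2).$$
Because $a^2L\le1$, this implies $(2-a^2L)(1-R)\le2L-a^2L^3$. Rearranging,
$$R\ge(1-L)\,\frac{2-a^2L(1+L)}{2-a^2L}\ge(1-L)(1-a^2L).\qquad∎$$

### A.2 An entropy inequality

**Lemma 3.** *On a probability space, let $A_1,\dots,A_d$ be independent fair signs. Let $\phi_1,\dots,\phi_K$ be orthonormal, with $\sum_b\phi_b^2\le\ell$ everywhere. Let $X_j$ be the matrix with entries $\mathbb E[\phi_bA_j\phi_c]$. Then:*

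1. $\sum_j\operatorname{tr}J(X_j)\le K\log\ell$.
2. *For every $k\le K$ and $t>1$,*
$$\sum_j\sum_{b\le k}\sum_{c\le K}(X_j)_{bc}^2\le\frac{kt+K-k}{\log t}\,\log\ell.$$

Part 1 is a form of Nayak's (1999) bound. We use one outside result, strong subadditivity (Lieb and Ruskai, 1973). For a positive semidefinite matrix of trace one on a tensor product of spaces $E_1,E_2,Q$, it states that
$$\mathsf H(E_1E_2Q)+\mathsf H(Q)\le\mathsf H(E_1Q)+\mathsf H(E_2Q).$$
Here $\mathsf H$ is $-\operatorname{tr}M\log M$, evaluated at the partial trace $M$ on the listed factors. By induction,
$$\mathsf H(E_1\cdots E_dQ)-\mathsf H(Q)\le\sum_j\{\mathsf H(E_jQ)-\mathsf H(Q)\}. \tag{A.1}$$

**Proof.** *Step 1: a bound for any weights.* Fix positive $\theta_1,\dots,\theta_K$ summing to one. Put
$$\Theta=\operatorname{diag}(\theta),\qquad\Psi=(\sqrt{\theta_b}\,\phi_b)_{b\le K},\qquad M_j=\Theta^{1/2}X_j\Theta^{1/2}.$$
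Then $\mathbb E\Psi\Psi'=\Theta$ and $\mathbb E[\Psi\Psi'\mid A_j=\pm1]=\Theta\pm M_j$. Let $\eta(M)=\operatorname{tr}M\log M$, which is convex, and let
$$\Delta_j=\tfrac12\eta(\Theta+M_j)+\tfrac12\eta(\Theta-M_j)-\eta(\Theta).$$
We claim that
$$\sum_j\Delta_j\le\log\ell. \tag{A.2}$$

For $s\in\{-1,1\}^d$ let $F(s)=\mathbb E[\Psi\Psi'\mid A=s]$. Apply (A.1) to the block-diagonal matrix with blocks $2^{-d}F(s)$, where $E_j$ indexes $s_j$ and $Q=\mathbb R^K$. The left side is $d\log2-\mathbb E\eta(F(A))+\eta(\Theta)$. Term $j$ on the right is $\log2-\Delta_j$. Hence, by convexity,
$$\sum_j\Delta_j\le\mathbb E\eta(F(A))-\eta(\Theta)\le\mathbb E\eta(\Psi\Psi')-\eta(\Theta)=\mathbb E\sum_b\theta_b\phi_b^2\log\frac{|\Psi|^2}{\theta_b}.$$
Jensen's inequality with weights $\theta_b\phi_b^2/|\Psi|^2$ bounds the last sum by $|\Psi|^2\log\sum_b\phi_b^2$. Since $\mathbb E|\Psi|^2=1$, (A.2) follows.

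Taking $\theta_b=1/K$ gives $\Delta_j=K^{-1}\operatorname{tr}J(X_j)$, which proves part 1.

*Step 2: a quadratic lower bound on $\Delta_j$.* Let $g(x)=\eta(\Theta+xM_j)$. It is continuous on $[-1,1]$, and its argument is positive definite for $|x|<1$. Put $N_y=(\Theta+yI)^{-1/2}M_j(\Theta+yI)^{-1/2}$. The resolvent formula for the derivative of the logarithm gives
$$g''(x)=\int_0^\infty\operatorname{tr}\big[\{(\Theta+xM_j+yI)^{-1}M_j\}^2\big]\,dy=\int_0^\infty\operatorname{tr}\big[N_y^2(I+xN_y)^{-2}\big]\,dy.$$
Since $(1+z)^{-2}+(1-z)^{-2}\ge2$ for $|z|<1$, we have $g''(x)+g''(-x)\ge2g''(0)$. Integrating twice,
$$\Delta_j\ge\tfrac12g''(0)=\frac12\sum_{b,c}(X_j)_{bc}^2\;\theta_b\theta_c\,\frac{\log\theta_b-\log\theta_c}{\theta_b-\theta_c},$$
where the last ratio is read as $1/\theta_b$ when $\theta_b=\theta_c$. All terms are nonnegative.

*Step 3: unequal weights.* Take $\theta_b=\theta$ for $b\le k$ and $\theta_b=\theta/t$ otherwise, where $\theta=t/(kt+K-k)$. An entry with $b,c\le k$ has coefficient $\theta/2$. An entry with $b\le k<c$ has, together with its transpose, coefficient $\theta\log t/(t-1)$. Both are at least
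$$\frac{\theta\log t}{t}=\frac{\log t}{kt+K-k}.$$
Summing over $j$ and using (A.2) proves part 2. ∎

### A.3 Results in Section 2.2

**Proof of Theorem 1.** (1) In a balanced population, the $A_j$ are independent fair signs on the pairs $(i,w)$. Extend $\lambda_1,\dots,\lambda_k$ to an orthonormal basis of the span of the regressors. The sum of squares of this basis is $z'G_0^{-1}z\le\ell$. Lemmas 2 and 3 give
$$D\log t\le t-1+K/k\qquad\text{for all }t>1.$$
If $D>1$, take $t=D$. If $D\le1$, then (2.1) follows from $K\ge k$, with $0\log0=0$.

(2) The products $\chi_T=\prod_{j\in T}u_j$ are orthonormal. For $j\le d'$ we have $u_j\mathcal X_1\subseteq\mathcal X_2$, so $B=0$ under every design linear in those covariates. For $j>d'$, the space $u_j\mathcal X_1$ is orthogonal to $\mathcal X_2$, so all singular values of $B_j$ equal one. Lemma 1 gives $L^2=1-d'/d$.

The regressors have an orthonormal basis of sign-valued functions, so $\ell=K$. Let $y=d'/(m+1)\to\infty$. Then $k\sim\binom{d'}m$ and $K\sim\binom{d'}{m+1}$, so $K/k\sim y$. Since $y^{m+1}\le\binom{d'}{m+1}\le(ey)^{m+1}$, we also have $\log\ell\sim(m+1)\log y$. Thus $D=d'/\log\ell\sim y/\log y$, and $D\log(D/e)\sim y$. ∎

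**Proof of Corollary 1.** If $r$ stays away from zero, then $D\ge(1-o(1))rd/(\gamma\log d)$. So (2.1) gives $K/k\ge(1-o(1))rd/\gamma$. This proves the first claim, and the last follows by passing to a subsequence. For attainment, take $d'=d$ and $m=\gamma-1$ in Theorem 1(2). ∎

**Proof of Proposition 1.** View $P$, and the projection $U$ onto the span of the $\lambda_b$, as $2n\times2n$ matrices indexed by pairs $p=(i,w)$. Then
$$kR=\sum_{p,p'}P_{pp'}U_{pp'}\cdot\frac1d\sum_jA_j(p)A_j(p').$$
Terms from different units contribute at most $\delta\|P\|_F\|U\|_F=\delta\sqrt{Kk}$. For terms from the same unit, use $|P_{pp'}|\le\ell/(2n)$ and $|U_{pp'}|\le(U_{pp}+U_{p'p'})/2$. These contribute at most $k\ell/n$. Divide by $k$ and apply Lemma 2. ∎

**Proof of Remark 1.** Since $\Gamma\preceq I/4$, we have $\operatorname{tr}S\ge16\|B\|_F^2$. Therefore
$$L^2\ge\mathbb E_\nu\Big[\frac1d\sum_ju_j^2\Big]-R,$$
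where $\nu$ has density $k^{-1}\sum_bh_b^2\le\ell$.

Let $Z=s^2-\frac1d\sum_ju_j^2$. Jensen's inequality and Hoeffding's lemma give $\exp(t\,\mathbb E_\nu Z)\le\ell\exp\{t^2/(8d)\}$ for all $t>0$. Hence $\mathbb E_\nu Z\le\sqrt{\log\ell/(2d)}$, and $R\ge r$.

Now enlarge the probability space with signs $\tilde u_j$ that are conditionally independent with means $u_j$. They are independent and fair. Replacing $u_j$ by $\tilde u_j$ leaves the matrices $X_j$ unchanged. So Lemma 3 applies as in the proof of Theorem 1. ∎

### A.4 Results in Section 3

Here $X_j=P_1u_jP_1$ on $\mathcal X_1$. Thus $B_j'B_j=I-X_j^2$, and Lemma 1 gives $L_{\max}=\psi(\max_j\|B_j\|_{\rm op})$.

**Proof of Theorem 2.** *Lower bound.* Apply Lemma 3(1) to the signs $u_j$ and an orthonormal basis of $\mathcal X_1$, whose sum of squares is at most $\ell/2$. The average of $J$ over the $kd$ eigenvalues of $X_1,\dots,X_d$ is at most $J(\xi)$. So some eigenvalue has absolute value at most $\xi$, and the corresponding $B_j$ has norm at least $\sqrt{1-\xi^2}$.

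*Construction.* Identify covariate patterns with $\mathbb F_2^d$. Let $Z$ be uniform on the vectors with $q=\lfloor(1-\xi)d/2\rfloor$ ones. There are
$$M=\binom dq=\exp\{d\log2-dJ(\xi)+o(d)\}$$
such vectors. Put $t=\lfloor\log_2(M/d)\rfloor$.

We use the hashing argument of Impagliazzo, Levin and Luby (1989). A uniformly random linear map $f:\mathbb F_2^d\to\mathbb F_2^t$ sends two distinct points to the same value with probability $2^{-t}$. So some $f$ satisfies $\sum_y\Pr(f(Z)=y)^2\le M^{-1}+2^{-t}$. By Cauchy–Schwarz,
$$\sum_y\big|\Pr(f(Z)=y)-2^{-t}\big|\le\sqrt{2^t/M}\le d^{-1/2}.$$
In particular $f$ is onto, since otherwise the left side would be at least one.

Independently for each $y$, draw $Z_y$ from the law of $Z$ given $f(Z)=y$. If that event has probability zero, use any preimage of $y$. Let $\mu_j=2^{-t}\sum_y(-1)^{Z_{y,j}}$. Its mean is within $d^{-1/2}$ of $1-2q/d$, and its variance is at most $2^{-t}$. Since $d2^{-t}\to0$, we can fix realizations with $\max_j|\mu_j-\xi|\to0$.

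The translates of $\{Z_y\}$ by elements of $\ker f$ partition the patterns into $2^{d-t}$ equal strata. In each stratum the mean of $u_j$ is $\pm\mu_j$, and these means are the eigenvalues of $X_j$. Hence $L_{\max}\to\psi(\sqrt{1-\xi^2})$, while $\log\ell=dJ(\xi)+o(d)$. To meet the leverage constraint exactly, run the construction with $\xi'<\xi$ and let $\xi'$ increase to $\xi$ slowly. ∎

**Proof of Theorem 3.** *Lower bound.* Write $\max_j\|B_j\|_{\rm op}=\sin\alpha$ with $0\le\alpha\le90^\circ$. For a unit vector $h\in\mathcal X_1$, the angle between $u_jh$ and $\mathcal X_1$ is at most $\alpha$. Multiplication by $u_j$ is an isometry. By the triangle inequality on the sphere, it raises the angle between any unit vector and $\mathcal X_1$ by at most $\alpha$.

Since $1\in\mathcal X_1$, the product $\chi_T$ lies within angle $|T|\alpha$ of $\mathcal X_1$. If $(m+1)\alpha\le90^\circ$, then
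$$k_d\ge\operatorname{tr}P_1\ge\sum_{|T|=m+1}\|P_1\chi_T\|^2\ge\binom d{m+1}\cos^2\{(m+1)\alpha\}.$$
As $k_d=o(d^{m+1})$, we conclude that $\alpha\ge90^\circ/(m+1)-o(1)$.

*Construction.* For $m=0$, use the difference in means. For $m\ge1$, we combine the codes of Bose and Ray-Chaudhuri (1960) with a gradual rotation in the spirit of Berg (1975).

Choose distinct $\zeta_1,\dots,\zeta_d$ in the field with $2^{\lceil\log_2d\rceil}$ elements. For $T\subseteq\{1,\dots,d\}$, viewed as a vector in $\mathbb F_2^d$, define the linear map
$$f(T)=\sum_{j\in T}\big(1,\zeta_j,\zeta_j^3,\dots,\zeta_j^{2m-1}\big).$$
Its range $\mathcal G$ has at most $2(2d)^m$ elements. If $f(T)=0$, squaring shows that the power sums of orders $0,\dots,2m$ over $T$ all vanish. By the Vandermonde determinant, $T$ is then empty or has at least $2m+2$ elements.

For $g\in\mathcal G$, let $\mathcal E_g$ be the span of $\{\chi_T:f(T)=g\}$, and define the unit vector
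$$e_g=|\ker f|^{-1/2}\sum_{T:\,f(T)=g}\chi_T\in\mathcal E_g.$$
The spaces $\mathcal E_g$ are mutually orthogonal. With $g'=g+f(\{j\})$, multiplication by $u_j$ maps $\mathcal E_g$ to $\mathcal E_{g'}$ and $e_g$ to $e_{g'}$. Also $|\langle e_g,\chi_T\rangle|\le|\ker f|^{-1/2}\to0$.

Set $\alpha=90^\circ/(m+1)$. If $g=f(T)$ for some $|T|\le m$, that $T$ is unique, and we put
$$\phi_g=\cos(|T|\alpha)\,\chi_T+\sin(|T|\alpha)\,e_g. \tag{A.3}$$
Otherwise put $\phi_g=e_g$. Formula (A.3) then also holds whenever $g=f(T)$ with $|T|=m+1$. Indeed, no set of size at most $m$ has the same image as $T$, and $\cos90^\circ=0$.

Let $\mathcal X_1$ be the span of the $\phi_g$. These are orthogonal, have norms $1+o(1)$ uniformly, and include $\phi_0=1$.

The function $u_j\phi_g$ is orthogonal to every basis element except $\phi_{g'}$. Suppose $g$ or $g'$ is the image of a set of size at most $m$. Then (A.3) applies to both, with sets that differ only in $j$. Therefore $\langle u_j\phi_g,\phi_{g'}\rangle=\cos\alpha+o(1)$. In the remaining case $u_j\phi_g=\phi_{g'}$.

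Thus $X_j^2$ is diagonal in this basis, with entries at least $\cos^2\alpha-o(1)$. Hence $\max_j\|B_j\|_{\rm op}\le\sin\alpha+o(1)$. ∎

### A.5 Proof of Theorem 4

Write $H=\Phi\Phi'$, where $\Phi$ is $n\times k$ with orthonormal columns. Each $H_{ii}$ is positive because $1\in\mathcal X_1$. Since $H^2=H$, the numbers $q_i(i')=H_{ii'}^2/H_{ii}$ form a probability distribution over $i'$.

Draw a set $\mathcal T$ of $k$ units with probability $\det(\Phi_{\mathcal T})^2$, where the subscript selects rows. These probabilities sum to one by the Cauchy–Binet formula. We need to select an element of $\mathcal T$ with law $q_i$. Such a coupling is known for determinantal processes (Lyons, 2003; Møller and O'Reilly, 2021, Lemma 1). We include a short argument.

For any set $E$ of units, the matrix $\Phi_{E^c}'\Phi_{E^c}$ has eigenvalues in $[0,1]$. Its determinant is therefore at most its quadratic form at any unit vector. Take row $i$ of $\Phi$, normalized, as that vector. Cauchy–Binet gives
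$$\Pr(\mathcal T\cap E=\emptyset)=\det(\Phi_{E^c}'\Phi_{E^c})\le1-q_i(E).$$
So $q_i(E)\le\Pr(\mathcal T\cap E\ne\emptyset)$ for all $E$. By the max-flow min-cut theorem, there is a coupling of $\mathcal T$ with $\kappa(i)\sim q_i$ such that $\kappa(i)\in\mathcal T$.

Draw the $\kappa(i)$ from these couplings, independently given $\mathcal T$. Then $\kappa$ takes at most $k$ values, and
$$\mathbb E\sum_iH_{ii}(\pi_i-\pi_{\kappa(i)})^2=\sum_{i,i'}H_{ii'}^2(\pi_i-\pi_{i'})^2=2\{\operatorname{tr}(H\pi^2)-\operatorname{tr}(H\pi H\pi)\}=2\|B\|_F^2.$$
By Lemma 1, $16\|B\|_F^2\le\operatorname{tr}S(\pi)\le\|B\|_F^2/v^2$. ∎
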